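\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assume}[thm]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\err}{\operatorname{err}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bmu}{\bar{\mu}}

\begin{document}

\title{Multi Instance Learning Without Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the computational cost of Multi Instance Learning when the objects in a bag depend on each other through an arbitrary hidden context. We show that a linear instance classifier in $\R^d$ can be learned to error $\eps$ from bags of size $M$ in time $\exp(O(M^2\log M\log^2(d/\eps)))$. No assumption is made on the margin, the distribution, the balance or the strength of the dependence. The result also holds when most of the bags come from an arbitrary source. The best earlier bound was exponential in $\sqrt d$, even for predicting the labels of bags of size two. We then show that statistical query algorithms need time $\exp(\Omega(M^{2/3}))$, even on sparse and highly unbalanced data for which the Single Instance objective has the right optimum. Finally, we show that this barrier depends on the bags having equal sizes. If the sizes of large sparse bags vary independently of the context, a reweighted Single Instance cost learns every efficiently statistical query learnable class in polynomial time.
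\end{abstract}

\section{Introduction}

In Multi Instance Learning (MIL) the training examples are \textit{bags} of objects. A bag carries one label, which says whether it contains a positive object. The task is to recover the \textit{instance classifier}, the rule that labels individual objects. A typical bag is an image cut into patches, with a label taken from its caption.

When the objects are drawn independently, MIL reduces to learning with random label noise, and linear classifiers can be learned in polynomial time \cite{BK}. Real bags are seldom of this kind. The patches of an image come from one scene, and the scene affects both the chance of seeing a car and the appearance of everything else. Negative objects in positive bags then look different from those in negative bags. Kozdoba et al.\ \cite{Koz} call this a lack of \textit{mixing}.

They analyze the Single Instance (SI) method, which copies the bag label to every object and runs a supervised learner. They show that the large-sample optimum of the SI objective determines the instance classifier even without mixing, and that unbalanced data allows more dependence. This optimum, however, is nonlinear even when the ground truth is linear, and it is as complicated as the unknown dependence. Their result therefore leaves open whether the instance classifier can be \textit{found} with a reasonable amount of data and time.

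We address this question for bags generated in two steps. First a hidden context is drawn, and then $M$ objects are drawn independently from a distribution that depends on the context. The set of contexts and their distributions are arbitrary and unknown.

Our main result, Theorem \ref{thm:main}, learns linear instance classifiers in this model in quasi-polynomial time for every polylogarithmic $M$. It needs no margin. It remains valid when only a small fraction of the bags follow the model and the others have arbitrary dependence.

The algorithm rests on a dichotomy. After rescaling the data, consider the product of the squared margins of the objects in a positive bag. If its average is very small, a semidefinite program finds a region that is almost purely negative. Otherwise, a second convex program finds a region that is almost purely positive. In either case we label the region, remove it and repeat.

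We next ask whether large bags become easy when positive objects are rare and the data is unbalanced, as in \cite{Koz}. Theorem \ref{thm:lower} shows that they do not. Every statistical query algorithm needs $\exp(\Omega(M^{2/3}))$ queries or exponentially fine precision, even if it examines whole bags.

The hard bags all have the same size, and Theorem \ref{thm:sizes} shows that this matters. If the size varies independently of the context, the SI cost can be corrected by weights that depend only on the size of the bag. The corrected cost estimates the fully supervised loss of any classifier, including a neural network.

In summary, we give (a) a quasi-polynomial distribution-free algorithm for MIL without mixing, (b) a lower bound showing that, for statistical query algorithms, the exponent must grow polynomially with the bag size, and (c) a polynomial-time reduction to statistical query learning for sparse bags of varying size. To our knowledge, all three results are new.

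Section \ref{sec:literature} discusses earlier work. Section \ref{sec:analysis} contains the model, the theorems and their proofs. Section \ref{sec:conclusion} describes what remains open. The paper is theoretical and reports no experiments.

\section{Literature}
\label{sec:literature}

MIL was introduced in \cite{DLL}. For independent objects, Blum and Kalai \cite{BK} showed that every class learnable with statistical queries \cite{Kearns} is learnable from bags. This includes linear classifiers \cite{BFKV}. With arbitrary dependence, MIL for rectangles is as hard as learning DNF formulas \cite{ALS}.

Sabato and Tishby \cite{ST} showed that the sample complexity of predicting \textit{bag} labels grows only logarithmically with $M$. They also note that instance labels cannot be recovered in general. Goel and Klivans \cite{GK} predict the labels of dependent bags efficiently when the instance function has a good kernel approximation.

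The view of a bag as a sample from a hidden distribution was developed by Doran and Ray \cite{DR}, who give statistical guarantees for instance classification and ranking. We take the same view, with the label determined by the objects actually drawn, and study running time.

The closest algorithms are those for unions of halfspaces, since a bag label is a union of $M$ halfspaces in $\R^{Md}$. For a constant number of halfspaces with polynomially bounded weights, Klivans, O'Donnell and Servedio \cite{KOS} obtain quasi-polynomial time. Without such a margin condition, Alman, Patel and Servedio \cite{APS} recently obtained time $\exp(\sqrt{Md}\,(\log Md)^{O(M)})$, and Lu \cite{Lu} obtained $2^{O(\sqrt d)}$ for $M=2$. These algorithms allow arbitrary dependence and predict bag labels. Theorem \ref{thm:main} restricts the dependence, reduces the exponent from $\sqrt d$ to $\log^2 d$, and recovers instance labels. Lower bounds for unions of halfspaces, such as \cite{Tiegel}, apply to arbitrary bags. Theorem \ref{thm:lower} applies to sparse, conditionally independent ones.

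SI labels can also be treated as noisy labels. The unbiased cost of \cite{Nat} is shown in \cite{Koz} to fail without mixing, and the estimator of \cite{PZ} likewise uses negative bags as a sample of all negative objects. Algorithms for instance-dependent noise \cite{DGT,DKT} guarantee an error close to the noise bound, which does not identify the ground truth. Doing better is hard in general \cite{DK}.

Our proofs use several known ideas. Rescaling the data and removing one region at a time comes from \cite{Forster,BFKV,DGT,DKT}. The polynomial in Lemma \ref{lem:poly} adapts Newman's approximation \cite{Newman}, as used in \cite{BRS,KOS}. Lemma \ref{lem:neg} uses pseudo-expectations, for which see \cite{BKS}. The lower bound uses the orthogonality argument of \cite{BFJKMR} and hides a thin positive set by matching low moments, in the spirit of \cite{DK}. Theorem \ref{thm:sizes} extrapolates in the sample size, an idea that goes back to \cite{GT}.

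\section{Computational Analysis}
\label{sec:analysis}

We fix notation in Section \ref{sec:defs} and describe the dependence in Section \ref{sec:dep}. The results are stated, interpreted and proved in Section \ref{sec:results}.

\subsection{Definitions}
\label{sec:defs}

Objects are nonzero rational vectors in $\R^d$, with $d\ge2$. The ground truth is a $0/1$-valued classifier $f$. A bag $b=(x_1,\dots,x_M)$, with $M\ge2$, has label $y_b=\max_i f(x_i)$. The learner receives independent labeled bags from a law $\D$. The \textit{balance} of the data is $\Pr(y_b=0)/\Pr(y_b=1)$.

We call $f$ \textit{linear} if $f(x)=1$ exactly when $\ip{w^*}{x}>0$, for some $w^*\in\R^d$. An offset can be included by adding a constant coordinate.

A \textit{statistical query} is a function of a labeled example with values in $[-1,1]$. An oracle returns its expectation, up to an additive error called the \textit{tolerance}. For MIL the example is the entire labeled bag $(b,y_b)$. Training that uses the data only through approximate averages of bounded losses and gradients is of this type, whatever the architecture.

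\subsection{Dependence in Bags}
\label{sec:dep}

Some restriction on the dependence is necessary. If two kinds of objects always occur together, the bag labels cannot tell which of them is positive.

Let $\theta$ be a random context, and let $\mu_\theta$ be a distribution on objects for each $\theta$. We call
\[
Q=\E_\theta\,\mu_\theta^{\otimes M}
\]
a \textit{contextual law}. Its object distribution is $\mu=\E_\theta\mu_\theta$, and the error of an instance classifier $g$ is $\err(g)=\mu(g\neq f)$. By de Finetti's theorem, contextual laws are exactly the laws of the first $M$ terms of infinite exchangeable sequences.

\begin{assume}[Context]
\label{assm:context}
There are a contextual law $Q$ and a number $\kappa\in(0,1]$ such that $\D\ge\kappa Q$ as measures.
\end{assume}

The basic case is $\kappa=1$. With a single context this is the model of \cite{BK}, and mixing holds. With many contexts, a negative object can be more frequent in positive bags than in negative bags by any factor. For example, traffic lights may occur only in scenes that are full of cars. Unlike in \cite{Koz}, the number of positive objects in a positive bag is random.

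For $\kappa<1$, a fraction $1-\kappa$ of the bags may come from any other source of correctly labeled bags, and the learner is not told which ones. The assumption also allows local interactions. If, given $\theta$, the patches form a Markov field over $\mu_\theta^{\otimes M}$ with bounded degree and bounded interactions, it holds with $\kappa=e^{-O(M)}$.

Finally, we call the contexts \textit{$\lambda$-sparse} if $\mu_\theta(f=1)\le\lambda/M$ for every $\theta$. Theorem \ref{thm:main} does not require sparsity.

\subsection{Results}
\label{sec:results}

\begin{thm}
\label{thm:main}
Let $f$ be linear and let Assumption \ref{assm:context} hold. There is a randomized algorithm which, given $\kappa$ and $\eps,\delta\in(0,\frac12)$, outputs with probability at least $1-\delta$ an instance classifier $g$ with $\err(g)\le\eps$. It uses
\begin{equation}
\label{eq:bound}
\exp\Big(O\Big(M^2\log M\,\log^2\frac{d}{\kappa\eps}\Big)\Big)\cdot\log\frac1\delta
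\end{equation}
bags. The times needed to find $g$ and to evaluate it are polynomial in (\ref{eq:bound}) and in the bit length of the objects.
\end{thm}

For fixed $M$, $\kappa$ and $\delta$, the bound is $(d/\eps)^{O(\log(d/\eps))}$. It stays quasi-polynomial when $M$ and $\log(1/\kappa)$ are polylogarithmic in $d/\eps$.

To put the dependence on $M$ in perspective, let $\kappa=1$, $\delta=\frac13$ and $\eps\le\frac16$. Suppose that a positive object has probability $1-3\eps$, and an object $x'$ of unknown label has probability $3\eps$. With independent objects, only the bag $(x',\dots,x')$ reveals that label. Hence any learner needs $\Omega((3\eps)^{-M})$ bags. Contexts consisting of one object each show that $\Omega(d)$ bags are needed as well. Thus, for every $M$, the bound (\ref{eq:bound}) is quasi-polynomial in the number of bags that a learner with unlimited time would need.

When $\kappa=1$ the output can be made linear. Run the algorithm with error $\delta/n$, use $g$ to label $n$ objects from distinct fresh bags, and solve a linear program. All $n$ labels are correct with probability at least $1-2\delta$, so it suffices to take $n$ to be the usual supervised sample size.

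We prove Theorem \ref{thm:main} through four lemmas. Let $\bmu$ be the distribution of a uniformly chosen object of a bag from $\D$. Then $\bmu\ge\kappa\mu$. We use the constants
\begin{gather*}
\sigma=\frac{\kappa\eps}{192d^3},\qquad
\rho=\frac\kappa3\Big(\frac{\eps\sigma^2}{12}\Big)^M,\qquad
\Lambda=\Big\lceil\log_2\frac2\rho\Big\rceil,\qquad
r=\lceil\log_9 4M\rceil,\\
J=6\Lambda,\qquad k=rJM,\qquad
\tau=\frac{2^{-26r\Lambda^2}}{4M(k+1)},\qquad
\zeta=\frac{\kappa\tau^2}{M}\Big(\frac\eps3\Big)^M.
\end{gather*}
Note that $M\le M\log_2d\le\Lambda=O(M\log\frac d{\kappa\eps})$.

The algorithm keeps a set $R$ of objects that have not been labeled yet. Each round begins by rescaling them.

\begin{lem}[Rescaling]
\label{lem:scale}
Suppose $\bmu(R)\ge\kappa\eps/6$. From $\mathrm{poly}(d)\log(1/\delta')$ samples of $\bmu$ conditioned on $R$, one can find in polynomial time a subspace $V$ and a linear bijection $A:V\to\R^{d'}$ with the following property. Set $\phi(x)=Ax/\|Ax\|_1$ on $U=R\cap V$, and $\phi(x)=0$ elsewhere. Then $\|\phi(x)\|_2\le1$, and with probability at least $1-\delta'$,
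\begin{equation}
\label{eq:isotropy}
\E_{x\sim\bmu}\,\phi(x)\phi(x)^\top\succeq\sigma I.
\end{equation}
\end{lem}

\begin{proof}
We use the algorithmic Forster transform of \cite[Theorem 1.5]{DTK}, in the form stated in \cite[Theorem 8]{APS}. Given a finite multiset of nonzero points in $\R^d$, it finds in randomized polynomial time a subspace $V$ of dimension $d'\ge1$ containing at least a fraction $d'/d$ of the points. It also finds a linear bijection $A:V\to\R^{d'}$ such that, over the points in $V$, the vectors $Ax/\|Ax\|_2$ have second moment matrix at least $I/(2d')$. These properties can be checked, so repetition reduces the failure probability.

It follows that, for every unit vector $v$, at least a fraction $1/(4d)$ of the sample lies in
\[
\{x\in V:\ \ip v{Ax}^2\ge\|Ax\|_2^2/(4d)\}.
\]
Such sets are defined by two quadratic inequalities, so they form a class of VC dimension $O(d^2)$. By uniform convergence, each of these sets has probability at least $1/(8d)$ conditioned on $R$. On its intersection with $R$ we have $\ip v{\phi(x)}^2\ge1/(4d^2)$. Hence $\E_{\bmu}\ip v{\phi(x)}^2\ge\bmu(R)/(32d^3)\ge\sigma$.
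\end{proof}

The dichotomy concerns the polynomial
\begin{equation}
\label{eq:F}
F(v)=\E_{b\sim\D}\Big[y_b\prod_{i=1}^M\ip v{\phi(x_i)}^2\Big],\qquad v\in\R^{d'}.
\end{equation}
If $U$ contains no positive object, then $F=0$. Otherwise $w^*$ is not orthogonal to $V$, and there is a unit vector $w\in\R^{d'}$ such that, for $x\in U$, we have $f(x)=1$ exactly when $\ip w{\phi(x)}>0$.

We relax the minimization of $F$ over unit vectors as follows. Let $\mathcal L$ be the set of linear functionals $L$, on polynomials in $v$ of degree at most $2M$, such that
\[
L(1)=L(\|v\|_2^2)=1,\qquad L(p^2)\ge0\ \text{ whenever }\deg p\le M,
\]
and such that $|L|\le(2M)^M$ on every monomial. Evaluation at any unit vector belongs to $\mathcal L$.

\begin{lem}[A negative region]
\label{lem:neg}
Let $L\in\mathcal L$ satisfy $L(F)\le3\rho$. Set $q(x)=L(\ip v{\phi(x)}^2)$ and $R_0=\{q\ge\sigma/2\}$. Then
\[
R_0\subseteq R,\qquad \bmu(R_0)\ge\sigma/2,\qquad \mu(R_0\cap\{f=1\})\le\eps\sigma/6.
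\]
\end{lem}

\begin{proof}
The matrix $L(vv^\top)$ is positive semidefinite and has trace one. So $0\le q\le1$, and $\E_{\bmu}q\ge\sigma$ by (\ref{eq:isotropy}). Since $q$ vanishes outside $R$, the first two claims follow.

For each context define the quadratic form
\[
G_\theta(v)=\int f(x)\ip v{\phi(x)}^2\,d\mu_\theta(x),
\]
which is a sum of squares. Every bag contributes a square to (\ref{eq:F}), and so contributes a nonnegative amount to $L(F)$. We may therefore replace $\D$ by $\kappa Q$ and keep only the bags in which all objects are positive. This gives
\begin{equation}
\label{eq:allpos}
3\rho\ge L(F)\ge\kappa\,\E_\theta L(G_\theta^M).
\end{equation}

Fix $\theta$ and put $a_j=L(G_\theta^j)\ge0$. For $1\le j<M$ and real $c$, the polynomial $G_\theta^{j-1}(G_\theta-c)^2$ is a sum of squares of degree at most $2M$. Thus $a_{j+1}-2ca_j+c^2a_{j-1}\ge0$ for all $c$, which implies $a_j^2\le a_{j-1}a_{j+1}$. Since $a_0=1$, we get $a_M\ge a_1^M$. Here $a_1=\int fq\,d\mu_\theta$. Jensen's inequality over $\theta$ and (\ref{eq:allpos}) now give
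\[
\int fq\,d\mu\le(3\rho/\kappa)^{1/M}=\eps\sigma^2/12.
\]
The last claim follows by Markov's inequality.
\end{proof}

If no such $L$ exists, then $F(w)$ is not very small. In this case we construct weights, each a sum of squares, under which the positive objects of positive bags outweigh the negative ones on average. Define
\[
u(t)=\prod_{j=1}^J\Big(\frac{t+2^{-j}}2\Big)^r,\qquad
a(t)=t\,u(t)^2,\qquad e(t)=a(t)+a(-t),
\]
and
\[
S_i(t_1,\dots,t_M)=u(t_i)^2\prod_{l\ne i}e(t_l).
\]

\begin{lem}[Weights]
\label{lem:poly}
Suppose $F(w)>\rho$, and write $t_i=\ip w{\phi(x_i)}$. Then
\[
\E_{b\sim\D}\Big[y_b\sum_{i=1}^Mt_i\,S_i(t_1,\dots,t_M)\Big]\ge2^{-26r\Lambda^2}.
\]
\end{lem}

\begin{proof}
For $s\in[0,1]$ we have $0\le-a(-s)\le a(s)\le1$, and so $0\le e(\pm s)\le a(s)$. If also $s\ge2^{-J}$, then $2^{-j}\le s\le2^{1-j}$ for some $j\in\{1,\dots,J\}$. For this $j$ we have $|s-2^{-j}|\le(s+2^{-j})/3$. Therefore
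\begin{equation}
\label{eq:newman}
|a(-s)|\le9^{-r}a(s)\le\frac{a(s)}{4M},\qquad e(\pm s)\ge\Big(1-\frac1{4M}\Big)a(s).
\end{equation}
Consider a positive bag, and write
\[
\Psi=\sum_it_iS_i=\sum_i a(t_i)\prod_{l\neq i}e(t_l),\qquad W=\prod_ia(|t_i|).
\]

Suppose first that $|t_i|<2^{-J}$ for some $i$. Then $a(|t_i|)\le\prod_{j}2^{-2rj}\le2^{-rJ^2}$. Hence $|\Psi|\le MW\le M2^{-36r\Lambda^2}$.

Suppose instead that $|t_i|\ge2^{-J}$ for all $i$. Then all objects of the bag lie in $U$, so some $t_i$ is positive. By (\ref{eq:newman}), its term in $\Psi$ is at least $(1-\frac1{4M})^{M-1}W\ge3W/4$. Every other term is at least $-W/(4M)$. Hence $\Psi\ge W/2$.

Since $F(w)>\rho$, with probability at least $\rho/2\ge2^{-\Lambda}$ the bag is positive and satisfies $\prod_it_i^2\ge\rho/2\ge2^{-\Lambda}$. Such a bag falls under the second case. Using $a(s)\ge s(s/2)^{2rJ}$ and $M\le\Lambda$, we find for it
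\[
W\ge2^{-\Lambda(2rJ+1)/2}\,2^{-2rJM}\ge2^{-4rJ\Lambda}=2^{-24r\Lambda^2}.
\]
Altogether, $\E[y_b\Psi]\ge2^{-\Lambda-1-24r\Lambda^2}-M2^{-36r\Lambda^2}\ge2^{-26r\Lambda^2}$.
\end{proof}

The weights depend on the whole bag and on the unknown $w$. We now use their form to obtain a test on a single object. Let
\[
\hat v=(1,v,v^{\otimes2},\dots,v^{\otimes k})\in\R^D,\qquad D\le2d^k.
\]
The polynomial $e$ is even, has nonnegative coefficients, and has degree at most $2rJ$. Therefore
\[
S_i=\sum_\alpha c_\alpha\big(u(t_i)\,t^\alpha\big)^2,\qquad c_\alpha\ge0,\qquad\sum_\alpha c_\alpha=e(1)^{M-1}\le1,
\]
where each $u(t_i)t^\alpha$ has degree at most $k$. Substitute $t_l=\ip v{\phi(x_l)}$. Every monomial in the $t_l$ becomes the inner product of $\hat v$ with a vector of norm at most one. The same holds for $u(t_i)t^\alpha$, because the coefficients of $u$ are nonnegative and sum to $u(1)\le1$. We can thus compute from the bag matrices $C_i(b)$ such that, for all $v$,
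\begin{equation}
\label{eq:gram}
C_i(b)\succeq0,\qquad\tr C_i(b)\le1,\qquad
\hat v^\top C_i(b)\,\hat v=S_i\big(\ip v{\phi(x_1)},\dots,\ip v{\phi(x_M)}\big).
\end{equation}

Let $\mathcal T$ be the set of tuples $T=(T_1,\dots,T_{d'})$ of symmetric $D\times D$ matrices with $\sum_j\|T_j\|_F^2\le1$. Define
\[
T(x)=\sum_j\phi_j(x)T_j,\qquad s_T(x)=\max\{\lambda_{\max}(T(x)),0\}\in[0,1],
\]
and
\[
\Gamma(T)=\E_\D\Big[y_b\sum_i\tr\big(C_i(b)T(x_i)\big)\Big],\qquad
H(T)=\E_\D\Big[(1-y_b)\sum_is_T(x_i)\Big].
\]
The function $\Gamma$ is linear and $H$ is convex. So $\Gamma-H/\zeta$ is concave on the ball $\mathcal T$.

\begin{lem}[A positive region]
\label{lem:pos}
If $F(w)>\rho$, then the maximum of $\Gamma-H/\zeta$ on $\mathcal T$ is at least $4M\tau$. For any $T\in\mathcal T$ with $\Gamma(T)-H(T)/\zeta\ge2M\tau$, the set $R_1=\{s_T>\tau\}$ satisfies
\[
R_1\subseteq R,\qquad\bmu(R_1)\ge\tau,\qquad
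\Pr_\D(y_b=0\text{ and }b\text{ meets }R_1)\le\tau\kappa(\eps/3)^M.
\]
\end{lem}

\begin{proof}
Let $T_j^*=w_j\hat w\hat w^\top/(k+1)$. Since $\|\hat w\|_2^2=k+1$, this tuple lies in $\mathcal T$. The matrix
\[
T^*(x)=\ip w{\phi(x)}\,\hat w\hat w^\top/(k+1)
\]
is negative semidefinite for every negative object $x$. So $H(T^*)=0$. By (\ref{eq:gram}) and Lemma \ref{lem:poly}, we have $\Gamma(T^*)\ge2^{-26r\Lambda^2}/(k+1)=4M\tau$.

Now let $T$ be as in the statement. By (\ref{eq:gram}), $\tr(C_i(b)T(x_i))\le s_T(x_i)$. Hence
\[
2M\tau\le\Gamma(T)\le M\,\E_{\bmu}s_T\le M.
\]
This gives $\bmu(R_1)\ge\tau$, and also $H(T)\le\zeta\,\Gamma(T)\le\zeta M$. By Markov's inequality, the probability that a bag is negative and meets $R_1$ is at most $\zeta M/\tau=\tau\kappa(\eps/3)^M$. Finally, $s_T$ vanishes outside $R$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Start with $R$ equal to the set of all objects. Repeat the following round, using fresh bags in each step.
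\begin{enumerate}
\item Estimate $\bmu(R)$ to within $\kappa\eps/12$. If the estimate is at most $\kappa\eps/4$, label $R$ by $0$ and stop.
\item Compute $\phi$ by Lemma \ref{lem:scale}.
\item Find $L\in\mathcal L$ that minimizes $L(F)$ to within $\rho/2$, and estimate $L(F)$ to within $\rho/2$. If the estimate is at most $2\rho$, label $R_0$ by $0$ and remove it from $R$.
\item Otherwise, maximize $\Gamma-H/\zeta$ on $\mathcal T$ to within $2M\tau$. Label $R_1$ by $1$ and remove it from $R$.
\end{enumerate}
The output $g$ is the resulting list of rules.

Assume for now that all estimates are accurate. If Step 3 removes a set, then $L(F)\le3\rho$ and Lemma \ref{lem:neg} applies. If it does not, then $\min_{L\in\mathcal L}L(F)>\rho$. In that case $F\ne0$, so $w$ exists and $F(w)>\rho$, and Lemma \ref{lem:pos} applies. The removed sets are disjoint. Therefore at most $2/\sigma$ of them are labeled $0$, and at most $1/\tau$ are labeled $1$.

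There are three sources of error. The final set $R$ has $\mu(R)\le\bmu(R)/\kappa\le\eps/3$. The positive objects in the sets $R_0$ have total mass at most $(2/\sigma)(\eps\sigma/6)=\eps/3$. Lastly, let $Z$ be the set of negative objects in the union of the sets $R_1$. A bag contained in $Z$ is negative and meets one of these sets. By Jensen's inequality and Lemma \ref{lem:pos},
\[
\kappa\,\mu(Z)^M\le\kappa\,\E_\theta\,\mu_\theta(Z)^M\le\Pr_\D(x_1,\dots,x_M\in Z)\le\kappa(\eps/3)^M.
\]
Thus $\mu(Z)\le\eps/3$, and $\err(g)\le\eps$.

It remains to bound the cost. The numbers $D$, $(k+1)^M$, $(2Md)^M$, $1/\rho$, $1/\tau$ and $1/\zeta$ are all at most $2^{O(r\Lambda^2)}$, and so is the number of rounds.

Step 3 is a semidefinite program of size $d^{O(M)}$. Its feasible set is bounded, and the moments of $N(0,I/d')$ give a strictly feasible point. It suffices to estimate each coefficient of $F$ to within $\rho/(2Md)^{O(M)}$.

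In Step 4, each bag contributes a concave function of $T$ whose size and Lipschitz constant are $O(M/\zeta)$. The ball $\mathcal T$ has dimension at most $dD^2$. By Hoeffding's inequality on a net, $2^{O(r\Lambda^2)}\log(1/\delta')$ bags estimate the objective uniformly to within $M\tau/2$, except with probability $\delta'$. We then maximize the estimate to within $M\tau$.

Both programs are solved to the required accuracy in polynomial time by the ellipsoid method \cite{GLS}. Membership in $R_1$ is decided exactly, by testing whether the rational matrix $\tau I-T(x)$ is positive semidefinite. We stop after $2/\sigma+1/\tau+1$ rounds in any case, and divide the failure probability $\delta$ among all the steps. Since $r\Lambda^2=O(M^2\log M\log^2\frac d{\kappa\eps})$, the theorem follows.
\end{proof}

We now turn to large bags. The two-object example above needed exponentially many bags because almost every bag was positive. In applications one expects few positive objects and mostly negative bags. The next theorem shows that such data can still be computationally hard.

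\begin{thm}
\label{thm:lower}
There is a constant $c>0$ such that the following holds for all sufficiently large $M$ and all $1\le B\le\exp(cM^{2/3})$. There is a family of MIL problems on $\{\pm1\}^d$, with $d=O(M^{4/3})$, each having a linear ground truth, an $8$-sparse contextual law, and balance between $B/2$ and $2B$.

Consider any algorithm that makes at most $\exp(cM^{2/3})$ statistical queries of tolerance $\exp(-cM^{2/3})$ to labeled bags. For some problem in the family and some valid oracle, with probability at least $\frac12$ its output has
\[
\text{bag error at least }\frac1{2(B+1)},\qquad\text{or instance error at least }\frac1{2M(B+1)},
\]
according to whether it outputs a bag classifier or an instance classifier.
\end{thm}

Up to constant factors, these are the errors of the classifier that always answers $0$. Statistically, the problems are easy. A polynomial number of bags in $M$ and $B$ suffices to beat this bag error \cite{ST}. Moreover, the SI optimum $\E[y_b\mid x_1=x]$ equals $1$ on positive objects, and is at most $1-(1-8/M)^{M-1}$ on negative ones. Thresholding it recovers $f$ exactly, as predicted by \cite{Koz}, but computing it is hard.

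\begin{proof}
Each context will be the uniform distribution on a random pool of objects, at most one of which is positive. We choose the negative objects of the pool so that they cancel the effect of the positive one on all low moments.

\paragraph{The classifiers.}
Let $s$ be a multiple of $4$ with $M^{2/3}\le s<M^{2/3}+4$. Let $n=C_0s$, for a large integer constant $C_0$ chosen later. Objects are $x=z\otimes z$ with $z\in\{\pm1\}^n$, and we allow queries to see $z$ itself.

For $S\subseteq[n]$ of size $s$, put $t=\sum_{i\in S}z_i$, and let $f=1$ exactly when $t=0$. This is the condition $z_1^2-t^2>0$, which is linear in $x$. We identify measures on the cube with their densities relative to the uniform distribution. Let $\alpha=\E f=\Theta(s^{-1/2})$, and let $\pi=f/\alpha$ be the uniform distribution on positive objects.

Write $\chi_A=\prod_{i\in A}z_i$. Choose an odd $j_0\in[2s/3,3s/4]$, and define
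\[
h=\chi_S\cdot\frac{\sin(j_0\vartheta)}{j_0\sin\vartheta},\qquad\sin\vartheta=t/s.
\]
The second factor is a polynomial in $t$ of degree $j_0-1$. So $h$ is a combination of characters $\chi_A$ with $A\subseteq S$ and $|A|>s/4$. Also $h=1$ when $t=0$, and $|h|\le3/(2|t|)$ otherwise. Since $t$ is even and $0$ is its most likely value,
\begin{equation}
\label{eq:h}
\E h=0,\qquad|h|\le\tfrac34\ \text{ on }\{f=0\},\qquad
\E h^2\le\alpha\Big(1+2\sum_{j\ge1}\frac9{16j^2}\Big)\le3\alpha.
\end{equation}
Set $N=\lfloor M/30\rfloor$ and $K=N\alpha/48=\Theta(s)$. For $0\le v\le K$, define
\begin{equation}
\label{eq:nu}
\nu_v=N-v\pi-(N-v/\alpha)\,h.
\end{equation}
This density is zero on positive objects and at least $N/4$ on negative ones. Its total mass is $N-v$.

\paragraph{The pools.}
A pool $\omega$ is a finite multiset of points of the cube. Let $\omega^{\otimes M}$ be the counting measure on $M$-tuples from $\omega$, with repetitions allowed. A measure $\mathcal P$ on pools gives the bag measure $\int\omega^{\otimes M}d\mathcal P(\omega)$. If $\mathcal P\ge0$, the normalized bag measure is a contextual law whose contexts are uniform distributions on pools.

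We also allow queries to see which positions of the bag use the same element of the pool. A bag is then a partition of $[M]$, together with one point for each block. For a density $\nu$, let $\Phi(\nu)$ be the measure with density $\nu^{\otimes j}$ on every partition into $j$ blocks. The $j$th factorial moment measure of a Poisson process with intensity $\nu$ is $\nu^{\otimes j}$ \cite{LP}. Hence $\Phi(\nu)$ is the bag measure of a Poisson pool with intensity $\nu$.

Let $X$ be Poisson with mean $N$, and let $Z=\E X^M$ be the mass of $\Phi(N)$. Since $\Pr(X=8N)\ge e^{-N}8^{-8N}$ and $M\ge30N$,
\begin{equation}
\label{eq:small}
(4N)^M\le2^{-M}e^N8^{8N}Z\le e^{-3N}Z.
\end{equation}

Let $\Pi_v$ be the law of a Poisson pool with intensity $\nu_v$. Let $\Pi_v^+$ be the law obtained by adding one independent point from $\pi$. We first consider the signed measure $\mathcal P_0+\mathcal P_1$, where
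\[
\mathcal P_0=B\,\Pi_0-\int_0^K\Pi_v\,dv,\qquad\mathcal P_1=\int_0^K\Pi_v^+\,dv.
\]
The bags of $\mathcal P_1$ that avoid the added point cancel the integral in $\mathcal P_0$. So the negative bags have measure exactly $B\,\Phi(\nu_0)$. The positive bags have a measure $\Phi^+$ whose density, on a partition into $j$ blocks, is
\begin{equation}
\label{eq:posbags}
\int_0^K\sum_{i=1}^j\nu_v^{\otimes(i-1)}\otimes\pi\otimes\nu_v^{\otimes(j-i)}\,dv.
\end{equation}

\paragraph{Cancellation.}
Write $\equiv$ for equality, on each partition, modulo the span of the products $\chi_{A_1}\otimes\dots\otimes\chi_{A_j}$ in which all $A_i\subseteq S$ and some $|A_i|>s/4$. By (\ref{eq:nu}), $\nu_v\equiv N-v\pi$. After this substitution, the integrand in (\ref{eq:posbags}) becomes $-\frac d{dv}(N-v\pi)^{\otimes j}$. Therefore
\begin{equation}
\label{eq:cancel}
\Phi(\nu_0)\equiv\Phi(N),\qquad\Phi^++\Phi(\nu_K)\equiv\Phi(N).
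\end{equation}

Let $I_S$ give label $0$ to $B\,\Phi(\nu_0)$ and label $1$ to $\Phi^++\Phi(\nu_K)$, with both parts divided by $(B+1)Z$. Let $I_0$ draw a bag from $\Phi(N)/Z$, and an independent label that equals $1$ with probability $1/(B+1)$. The law $I_0$ does not depend on $S$.

By (\ref{eq:cancel}), $I_S=(1+\Delta_S)I_0$, where $\Delta_S\equiv0$ for each label. In particular $\Delta_S$ has mean zero, so $I_S$ is a probability measure. If $|S\cap S'|\le s/4$, then $\Delta_S$ and $\Delta_{S'}$ share no characters, and so they are orthogonal in $L^2(I_0)$.

To bound their norms, note that $\nu_v/N=(1-f)(1-c_vh)$ for some $c_v\in[0,1]$. By (\ref{eq:h}), $\|\nu_v/N\|_2^2\le1+3\alpha$. Since $\|\pi\|_2=\alpha^{-1/2}$ and $M\alpha=O(s)$,
\begin{equation}
\label{eq:norm}
\|\Delta_S\|_2^2\le(1+3\alpha)^M\Big(1+\frac{KM}{N\sqrt\alpha}\Big)^2\le e^{Cs},
\end{equation}
where the constant $C$ does not depend on $C_0$.

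\paragraph{The actual law.}
We make three changes. We drop the term $\Phi(\nu_K)$, delete from $\mathcal P_1$ the pools of size at most $4N$, and replace $\mathcal P_0$ by its positive part. After normalization, this gives a correctly labeled contextual law $Q_S$. In each context the fraction of positive objects is at most $1/(4N)\le8/M$. We show that each change affects a mass of at most $e^{-\Omega(s)}Z$.

The mass of $\Phi(\nu_K)$ is $\E[e^K(1-K/N)^XX^M]$. Splitting at $X=4N$ and using (\ref{eq:small}) bounds it by $(e^{K-3N}+e^{-3K})Z$. The deleted pools contribute at most $K(4N)^M\le Ke^{-3N}Z$. The same bound holds for the pools of size at most $4N$ in the negative part of $\mathcal P_0$.

For the larger pools in that negative part, put
\[
\xi=\frac{h}{N\alpha(1-h)}\ \text{ on }\{f=0\},\qquad Y=\sum_{z\in\omega}\xi(z).
\]
Then $\nu_v/\nu_0=1+v\xi$, so
\[
\frac{d\Pi_v}{d\Pi_0}(\omega)=e^v\prod_{z\in\omega}(1+v\xi(z))\le e^{v(1+Y)}.
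\]
If $Y\le-2$, the integral of this ratio over $v$ is at most $1\le B$. If $Y>-2$, it is at most $Ke^{K(2+Y)}$. Hence the negative part of $\mathcal P_0$ has density at most $Ke^{K(2+Y)}$ with respect to $\Pi_0$.

Under $\Pi_0$, the pool has $X$ independent points, each with density $1-h$. For one such point, (\ref{eq:h}) gives
\[
|K\xi|\le1,\qquad\E\xi=-\frac1N,\qquad\E\xi^2\le\frac{12}{N^2\alpha}.
\]
Thus $\E e^{K\xi}\le1+K\E\xi+K^2\E\xi^2\le e^{-3K/(4N)}$. For $X>4N$ we obtain $\E[e^{K(2+Y)}\mid X]\le e^{-K}$. These pools therefore contribute at most $Ke^{-K}Z$.

It follows that the labeled law $Q_S$ is within total variation distance $\eta=e^{-\Omega(s)}$ of $I_S$. For small enough $c$, its balance lies between $B/2$ and $2B$.

\paragraph{The queries.}
A random $s$-subset of $[n]$ meets a fixed one in at least $s/4$ points with probability at most $2^sC_0^{-s/4}$. For large $C_0$, a greedy choice therefore gives at least $e^{(C+4)s}$ sets $S$ with pairwise intersections at most $s/4$. These sets define the family.

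For any query $\psi$, Bessel's inequality and (\ref{eq:norm}) give
\[
\sum_S\big(\E_{I_S}\psi-\E_{I_0}\psi\big)^2\le e^{Cs}.
\]
So $|\E_{Q_S}\psi-\E_{I_0}\psi|\le e^{-s}+2\eta$ for all but a fraction $e^{-2s}$ of the family.

Fix the random bits of the algorithm and answer its queries according to $I_0$. Regard the error of the bag classifier that it outputs as one more query. Under $I_0$ this error is at least $1/(B+1)$. For small enough $c$, and for at least half of the sets $S$, all the answers are valid for $Q_S$ and the error under $Q_S$ is at least
\[
\frac1{B+1}-e^{-s}-2\eta\ge\frac1{2(B+1)}.
\]
Averaging over the random bits gives a single $S$ for which this happens with probability at least $\frac12$. Finally, an instance classifier $g$ yields the bag classifier $\max_ig(x_i)$, whose error is at most $M\err(g)$.
\end{proof}

In this construction, the probabilities of the contexts are tuned to one bag size. We show next that variation in the size removes the difficulty. The ground truth no longer needs to be linear.

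\begin{thm}
\label{thm:sizes}
Let $f$ be arbitrary and let the contexts be $\lambda$-sparse. Suppose that a bag consists of $m$ independent objects from $\mu_\theta$, where $m$ is uniform on $\{M,\dots,3M-1\}$ and independent of $\theta$.

For every positive integer $k$ with $64\lambda\le k\le M$ there are explicit weights $c(m)$, depending only on $k$ and $M$, with $|c(m)|\le2(k+1)64^k$ and the following property. For any loss $\ell(x,y)$ with values in $[-1,1]$, define
\begin{equation}
\label{eq:cost}
\tilde\ell=\ell(x,1)+c(m)\,(1-y_b)\,\big(\ell(x,0)-\ell(x,1)\big),
\end{equation}
where $x$ is a uniformly chosen object of the bag. Then
\[
\big|\E\tilde\ell-\E_{x\sim\mu}\,\ell(x,f(x))\big|\le2\,(32\lambda/k)^k\le2^{1-k}.
\]
\end{thm}

With $c(m)=1$, expression (\ref{eq:cost}) is the SI cost. The corrected cost is also evaluated one object at a time, so it keeps the scalability that motivates the SI method in \cite{Koz}.

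Given a tolerance $\eta$, take $k=\lceil\max\{64\lambda,\log_2(4/\eta)\}\rceil$, and suppose that $M\ge k$. By Hoeffding's inequality, a statistical query about \textit{correctly labeled objects} can be answered to within $\eta$ from
\[
e^{O(\lambda)}\,\mathrm{poly}(1/\eta)\,\log(1/\delta)
\]
bags, whatever the contexts are. Hence, for constant $\lambda$ and bags of at least logarithmic size, every class that is efficiently learnable with statistical queries is learnable in polynomial time. This extends the conclusion of \cite{BK} to dependent bags. In particular, the contexts of Theorem \ref{thm:lower} become learnable in time polynomial in $M$ and $B$. Applied to the coordinates of a bounded gradient, (\ref{eq:cost}) gives finite-sample estimates of the supervised gradient of a neural network.

\begin{proof}
Fix $\theta$, and put $q=\mu_\theta(f=0)$ and $\psi(x)=\ell(x,0)-\ell(x,1)$. Given $\theta$ and $m$,
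\[
\E[(1-y_b)\psi(x)]=q^{m-1}\int(1-f)\psi\,d\mu_\theta.
\]
We have $\ell(x,f(x))=\ell(x,1)+(1-f(x))\psi(x)$ and $|\psi|\le2$. It therefore suffices to choose the weights so that
\begin{equation}
\label{eq:extrap}
\big|\E_m[c(m)q^{m-1}]-1\big|\le(32\lambda/k)^k\qquad\text{for all }q\in[1-\lambda/M,1].
\end{equation}

Let $a=\lfloor M/k\rfloor\ge M/(2k)$ and $u=1-q^a\le\lambda/k$. Fix $m_0\in\{M,\dots,2M-1\}$, and put $\gamma=(m_0-1)/a\le4k$. Expand
\[
q^{-(m_0-1)}=(1-u)^{-\gamma}=\sum_{j\ge0}\beta_ju^j.
\]
The coefficients are nonnegative, and $\sum_j\beta_j2^{-j}=2^\gamma\le16^k$. The terms with $j>k$ thus sum to at most $(2u)^k16^k\le(32\lambda/k)^k$. Since $q^{m_0-1}\le1$, the polynomial
\[
q^{m_0-1}\sum_{j=0}^k\beta_j(1-q^a)^j=\sum_{i=0}^kc_{m_0,i}\,q^{m_0+ia-1}
\]
differs from $1$ by at most $(32\lambda/k)^k$. Its coefficients satisfy $|c_{m_0,i}|\le\sum_{j\le k}\beta_j2^j\le64^k$. All the sizes $m_0+ia$ lie between $M$ and $3M-1$.

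Now define
\[
c(m)=2\sum_{(m_0,i):\ m_0+ia=m}c_{m_0,i}.
\]
The sum has at most $k+1$ terms, which gives the bound on $|c(m)|$. Moreover, $\E_m[c(m)q^{m-1}]$ is the average of the above polynomials over $m_0$. This proves (\ref{eq:extrap}).
\end{proof}

\section{Conclusions and Future Work}
\label{sec:conclusion}

For bags whose objects share a hidden context, we have shown the following. (a) With bags of polylogarithmic size, linear instance classifiers can be learned in quasi-polynomial time, without mixing and without a margin. (b) With large bags of one fixed size, statistical query algorithms need time exponential in a power of that size, even for sparse and unbalanced data. (c) If large sparse bags have sizes that vary independently of the context, a corrected SI cost simulates supervised statistical queries in polynomial time.

Two theoretical gaps remain. We do not know whether polynomial time is possible for constant $M$, and the exponents $2$ and $2/3$ of the bag size do not match. Our results also do not cover the prediction of bag labels under arbitrary dependence, which for $M=2$ is the open problem of learning an intersection of two halfspaces. Lemmas \ref{lem:poly} and \ref{lem:pos} hold for every bag law. What is missing there is a replacement for Lemma \ref{lem:neg}, that is, a way to make progress when almost every positive bag contains an object very close to the decision boundary.

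On the practical side, the programs in Theorem \ref{thm:main} are far too large to run as stated, while the cost (\ref{eq:cost}) is easy to implement. Its weights have not been optimized, and reducing their variance is a natural first step. Theorems \ref{thm:lower} and \ref{thm:sizes} also suggest a way to collect weak labels. When bags are assembled before they are labeled, choosing their sizes at random can turn a hard learning problem into an easy one.

\end{document}
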